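# Safest, Discounted, or Intractable: Criteria for Stochastic Shortest Paths with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

The safest and shortest path criterion (S³P) maximizes the probability of reaching the goal and only then considers cost. We ask which other criteria can be optimized efficiently. We allow any preorder on the cost distribution of successful paths that respects stochastic dominance, with no assumption of expected utility, independence or continuity. We prove that planning is EXPTIME-hard as soon as the criterion selects, on a single instance, a policy that maximizes no discounted goal probability, even with a bonus for the cheapest cost. A second theorem similarly restricts the choice among safest policies, and also covers problems without dead ends. Finally, we construct problems in which every Pareto-optimal trade-off between goal probability and goal cost, except the S³P point, is EXPTIME-hard to find. Hence S³P is the only Pareto-consistent ranking of these two metrics that can be optimized in polynomial time.

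## Introduction

When dead ends are unavoidable, a planner has to weigh the chance of success against its cost. Teichteil-Königsbuch (2012) proposed to maximize the goal probability and then minimize the expected cost given success, and argued that the two metrics should be optimized separately. Later proposals charge for failed paths (Kolobov, Mausam, and Weld 2012; Trevizan, Teichteil-Königsbuch, and Thiébaux 2017) or exchange probability for cost through a utility function (Freire, Delgado, and Reis 2019).

Lower bounds are known for particular objectives. Budget probabilities (Haase and Kiefer 2015), conditional expectations (Baier et al. 2017) and utilities of discounted sums (Bertrand et al. 2026) give PSPACE-hard problems. Variance penalties give an EXPTIME-hard one (Piribauer, Sankur, and Baier 2022). The general characterizations that we know of constrain either the algorithm or the preferences. Marthe, Garivier, and Vernade (2023) show that backward induction optimizes no continuous functionals other than the mean and the exponential utilities of Howard and Matheson (1972). Shakerinava, Ravanbakhsh, and Oberman (2025) derive lexicographic rewards from independence and memorylessness axioms. Neither result excludes an efficient algorithm of another kind for a criterion of another kind.

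In this paper we prove lower bounds that apply to all algorithms and assume only that the criterion respects dominance. Theorem 1 shows that a polynomial-time criterion behaves, on every instance, as if it maximized one member of an explicit two-parameter family of utilities. Theorem 2 treats the choice among safest policies. Theorem 3 and its corollary single out S³P among all rankings of goal probability and goal cost. Theorems 1 and 3 need no complexity assumption, because P ≠ EXPTIME.

An undominated policy maximizes some expected utility, a *local utility* in the spirit of Machina (1982). The difficulty is that this utility is unknown and changes with the instance, so a reduction cannot be tailored to it. Our main construction is a single MDP that encodes a hard question for a whole compact set of non-exponential utilities at once. It uses two known devices: representing signed quantities as differences of optimal values (Balaji et al. 2019; Piribauer and Baier 2024), and storing the counter of a countdown game in the accumulated cost (Haase and Kiefer 2015).

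**Goal-oriented Markov Decision Processes.** An MDP $M$ has finitely many states and actions, an initial state, an absorbing cost-free goal, transition probabilities $T(s,a,s')$ and costs $c(s,a,s')$. All numbers are rational and written in binary. Costs outside the goal are positive. Policies may be randomized and history-dependent. An MDP is *acyclic* if its only cycles are loops at absorbing states.

The *outcome* of a policy is the sub-probability measure
$$\mu(c)=\Pr(\text{the goal is reached with total cost } c).$$
The set $\mathcal O(M)$ of outcomes is convex. We write $|\mu|$ for total mass, $[c]$ for the unit mass at $c$, and $\langle u,\mu\rangle=\sum_c u(c)\mu(c)$.

**Stochastic Safest and Shortest Path Problems.** The *goal probability* of a policy is $P=|\mu|$. Its *goal cost* is $C=\sum_c c\,\mu(c)/P$, with $C=\infty$ if $P=0$. A policy is *safest* if it maximizes $P$. S³P asks for a safest policy of least goal cost.

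Two linear programs solve S³P. The first gives the maximal goal probabilities $P^*$. The second solves the ordinary shortest path problem with transitions $T(s,a,s')P^*(s')/P^*(s)$, over the actions that preserve $P^*$. For this reduction see Teichteil-Königsbuch (2012) and Kolobov, Mausam, and Weld (2012).

## General optimization criteria

**Criteria and planners.** A *criterion* is a reflexive and transitive relation $\succeq$ on outcomes, with strict part $\succ$. A policy is *optimal* if its outcome is $\succeq$ every member of $\mathcal O(M)$.

An outcome $\mu$ *dominates* $\nu$ if $\mu((0,c])\ge\nu((0,c])$ for all $c$. A criterion is:

- *monotone* if $\mu\succ\nu$ whenever $\mu$ dominates $\nu$ and $|\mu|>|\nu|$;
- *cost-monotone* if $\mu\succ\nu$ whenever $\mu\ne\nu$ have finite support and equal mass, and $\mu$ dominates $\nu$.

S³P has both properties. Any criterion that weakly respects dominance becomes monotone when its ties are broken by goal probability.

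A *planner* takes any MDP and returns an action that some optimal policy uses with positive probability at the first step. We say that *planning is hard* for a complexity class if a complete problem for that class can be decided in polynomial time with one call to any planner. The criterion is fixed and is not part of the input.

**Quasi-discounted policies.** Let $c_0$ be the least cost at which two outcomes of $M$ differ. For $\beta,\gamma\in[0,1]$, put
$$u_{\beta,\gamma}(c)=\begin{cases}1&c\le c_0,\\ \beta\gamma^{\,c-c_0}&c>c_0.\end{cases}$$
This is the quasi-hyperbolic form of Phelps and Pollak (1968), applied to cost. A policy is *quasi-discounted* if it maximizes $\langle u_{\beta,\gamma},\cdot\rangle$ over $\mathcal O(M)$ for some $\beta,\gamma$. If $M$ has only one outcome, all its policies count as quasi-discounted.

The case $\beta=\gamma=1$ gives the safest policies. The case $\beta=1$, $0<\gamma<1$ gives the maximizers of the discounted goal probability $\sum_c\gamma^c\mu(c)$. Taking $\beta<1$ adds a bonus for the cost $c_0$.

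**Illustrative example.** Consider a single choice between $\frac12[1]+\frac12[3]$ and $(1-\varepsilon)[2]$. The second option gives up probability $\varepsilon>0$ to avoid a fair gamble on cost. For all $\beta,\gamma$,
$$\tfrac12+\tfrac12\beta\gamma^2>(1-\varepsilon)\beta\gamma.$$
By Theorem 1, every monotone criterion with an optimal policy that uses the second option is EXPTIME-hard, however small $\varepsilon$ is.

The bonus cannot be removed from that theorem. Let $m$ be the least cost in the support of $\mu$, and rank outcomes lexicographically by $(-m,\ \min(2\mu(m),|\mu|),\ |\mu|)$. This criterion is monotone. Multi-objective linear programming (Etessami et al. 2008) solves it in polynomial time, since one extra bit records whether the history is a prefix of a cheapest goal path. Offered $\frac12[1]$, $\frac34[2]$ and $[3]$, it mixes the first and the last. This requires $\frac12=\beta\gamma^2\ge\frac34\beta\gamma$, and so $\frac12\le\beta\le\frac89$.

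## Evaluating games with an unknown utility

This section builds two states whose values reveal the winner of a game. We first compute with differences of values. We then show that one isolated sign change suffices to simulate the game, and that every non-exponential utility supplies such a sign change in a stable way.

**Signed costs.** Our constructions use costs of both signs. However, every cycle outside the goal and every path from the initial state to the goal will have positive cost. The reweighting of Johnson (1977) then makes all costs positive without changing any outcome, as follows.

Let $n$ be the number of states, $D$ a common denominator of the costs, and $\epsilon=1/(nD)$. Let $\psi$ be the distance from the initial state under the costs $c-\epsilon$. There are no negative cycles, and $\psi(\text{goal})\ge0$. Reset $\psi(\text{goal})=0$ and use the costs $c(s,a,s')+\psi(s)-\psi(s')$. These are at least $\epsilon$, and each path from the initial state to the goal keeps its total cost.

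**Values and gates.** Let $u:\mathbb Q\to\mathbb R$ be nonincreasing with at most linear growth. Define
$$V_u(s,w)=\sup_\mu\sum_c u(w+c)\mu(c),$$
where $\mu$ ranges over outcomes from $s$. Future costs are bounded below, and a stationary policy has finite expected cost on its successful paths. So $V_u$ is finite and grows at most linearly in $w$. It equals $u(w)$ at the goal and $0$ at a dead end, and elsewhere satisfies
$$V_u(s,w)=\max_a\sum_{s'}T(s,a,s')\,V_u(s',w+c(s,a,s')).\tag{1}$$

A *gate* is an ordered pair of states $(x,y)$. It *computes* the function $V_u(x,\cdot)-V_u(y,\cdot)$. For instance, (goal, dead end) computes $u$. We write $f^+=\max(f,0)$.

**Lemma 1.** *Given gates computing $f$ and $g$, and rationals $c$ and $p\in[0,1]$, each of*
$$-f,\qquad f(\cdot+c),\qquad pf+(1-p)g,\qquad f^+$$
*is computed by a gate with at most two new states. The constructions do not depend on $u$.*

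*Proof.* Let $(x,y)$ compute $f$ and $(x',y')$ compute $g$. The pair $(y,x)$ computes $-f$. For the shift, add states that move to $x$ and to $y$ at cost $c$. For the average, add a state that moves at no cost to $x$ or $x'$ with probabilities $p$ and $1-p$, and a similar state for $y,y'$. For $f^+$, add a state $z$ with two cost-free actions leading to $x$ and $y$, and use $(z,y)$. Each claim follows from (1). □

A suitable average of $f/m$ and $g/m'$ is $(f+g)/(m+m')$. Thus a circuit of $n$ sums, negations, shifts and positive parts is computed by $O(n)$ new states, up to division by an integer at most $2^n$. This includes $\min(f,g)=f-(f-g)^+$. A sum of $2^m$ equally spaced shifts takes $O(m)$ operations, by doubling.

**Countdown games.** A countdown game is a directed graph with positive integer edge labels, a start vertex $q_0$ and an initial counter $k_0$. Numbers are written in binary. At vertex $q$ with counter $k>0$, player 1 picks a label $d$ of an edge leaving $q$. Player 2 picks an edge $(q,d,q')$, and play continues from $(q',k-d)$. Player 1 wins if the counter becomes $0$. Player 2 wins if it becomes negative, or if it is positive at a sink.

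Deciding the winner is EXPTIME-complete (Jurdziński, Laroussinie, and Sproston 2008). On acyclic graphs it is PSPACE-hard. Indeed, the PSPACE-complete quantified subset-sum game (Travers 2006) takes this form when a large constant is added to every move and the target is raised accordingly.

Let $K\ge2$ be the least power of two exceeding $k_0$ plus the sum of all labels. Given a step $\eta>0$, say that $f$ *crosses cleanly* at $z$ if
$$f(z-i\eta)>0>f(z+i\eta)\qquad(1\le i\le4K).$$

**Lemma 2.** *Given a game, a gate computing $f$, rationals $a,\eta>0$ and $N\in\mathbb N\cup\{\infty\}$, one can build in polynomial time a gate computing a function $Z$ with the following properties.*

*(i) For every $u$, $Z(0)\ge0$ if player 1 wins and $Z(0)\le0$ otherwise. The inequality is strict if $f$ crosses cleanly at $a+j\eta$ for some integer $0\le j\le N$.*

*(ii) Every new cycle has positive cost. Under every policy, a path from the new gate enters the gate of $f$ almost surely, and the cost on entry is at least $a-9K\eta$.*

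*(iii) If the game is acyclic and $N<\infty$, there are no new cycles and the cost on entry is at most $a+(N+9K)\eta$. If $N=\infty$, its expectation is at most $a+9K\eta$.*

*Proof.* Build gates for positive multiples of
$$F(w)=\min\big(f(w-\eta),-f(w+\eta)\big)^+,\qquad \Delta(w)=\Big(F(w)-\sum_{0<|i|\le2K}F(w+2i\eta)\Big)^+,$$
$$B(w)=\sum_{i=1}^K\Delta(w+2i\eta),\qquad O(w)=\sum_{i=1}^K\Delta(w-2i\eta).$$
If $f$ crosses cleanly at $z$, then $F(z)>0$ and the subtracted terms vanish, so $\Delta(z)>0$. Moreover, for any $f$,
$$\Delta(z)>0\ \Longrightarrow\ \Delta(z+2i\eta)=0\quad(0<|i|\le2K),\tag{2}$$
since otherwise each of two values of $F$ would exceed the other.

Write $g\vee g'=(g+g')/2$ and $g\wedge g'=\min(g,g')/3$. Lemma 1 provides both operations. On nonnegative functions they act as "or" and "and" on positivity. For each vertex $q$, build gates satisfying
$$W_q(w)=\Big(\Delta(w)\vee\Big(B(w)\wedge\bigvee_d\bigwedge_{q'}W_{q'}(w+2d\eta)\Big)\Big)^+,$$
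$$L_q(w)=\Big(O(w)\vee\Big(B(w)\wedge\bigwedge_d\bigvee_{q'}L_{q'}(w+2d\eta)\Big)\Big)^+.$$
Here $d$ ranges over the labels leaving $q$, and $q'$ over the corresponding successors. At a sink, put $W_q=\Delta$ and $L_q=O\vee B$. Each recursive reference is a shift gate, whose two states can be created first and connected afterwards. By (1), the computed functions satisfy these equations. In particular they are nonnegative.

Suppose $\Delta(z)>0$, and let $w=z-2k\eta$ with $|k|\le K$. By (2), the values $\Delta(w)$, $B(w)$ and $O(w)$ are positive exactly when $k=0$, $k>0$ and $k<0$, respectively. Induction on $k$ now shows that $W_q(w)>0$ exactly when player 1 wins from $(q,k)$. Likewise, $L_q(w)>0$ exactly when player 2 wins. Define
$$Y(w)=\tfrac12\big(\Delta(w)\wedge W_{q_0}(w-2k_0\eta)\big)-\tfrac12\big(\Delta(w)\wedge L_{q_0}(w-2k_0\eta)\big).$$
This function vanishes where $\Delta$ does. Elsewhere it is positive if player 1 wins and negative otherwise.

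We let $Z(w)$ be a combination with positive weights of $Y(w+a+j\eta)$, for $0\le j\le N$. For finite $N$, this takes $O(\log(N+2))$ successive averages of a function with one of its shifts. For $N=\infty$, build $Z_0(w)=\frac12Y(w)+\frac12Z_0(w+\eta)$ and shift it by $a$. Linear growth gives $Z_0(w)=\sum_j2^{-j-1}Y(w+j\eta)$. This proves (i).

A path accumulates the shifts of the gates it traverses. Cycles use only the positive shifts $2d\eta$ and $\eta$. Each recursion is left with probability at least $1/2$ per round, whatever the policy. The negative shifts, in $Y,O,\Delta,F$, total at most $(2K+2K+4K+1)\eta$. This proves (ii).

The positive shifts in $B,\Delta,F$ total at most $(6K+1)\eta$. An acyclic game adds at most $2K\eta$. When $N=\infty$, each of the two recursions makes at most one round in expectation, adding at most $(2K+1)\eta$ in all. This proves (iii). □

**Producing a clean crossing.** Let $\mathcal U$ be the set of nonincreasing functions $\mathbb Q\to[0,1]$. It is compact under pointwise convergence, and $u\mapsto\langle u,\mu\rangle$ is continuous on it for every outcome $\mu$. Fix an open interval $J$. We treat two cases together, with a parameter $h>0$.

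- In *case I*, put $v(w)=u(w)$. Call $u$ *exceptional* if $u(c)=\alpha\gamma^c$ on $J$ for some $\alpha\ge0$ and $\gamma>0$.
- In *case II*, put $v(w)=u(w)-u(w+h)$. Call $u$ *exceptional* if on $J$ it is affine or has the form $\alpha_0+\alpha\gamma^c$ with $\gamma>0$.

A *probe* consists of a sign and rationals $h>0$, $e$, $r$ and $a<b$, such that $[a,b+2h]$ and $[a+e,b+e+2h]$ lie in $J$. For $\eta=h/2^m$, it defines
$$f(w)=\pm\frac{\eta}{h}\sum_{i=0}^{2^m-1}\big(v(w+e+i\eta)-r\,v(w+i\eta)\big).\tag{3}$$

**Lemma 3.** *Let $u_0\in\mathcal U$ be non-exceptional. There are a probe, a neighborhood $\mathcal N$ of $u_0$ and a constant $\kappa>0$ with the following property. For every $u\in\mathcal N$, and all $K$ and $\eta=h/2^m$ with $K\eta<\kappa$, the function (3) crosses cleanly at some point $a+j\eta\in[a,b]$, $j\in\mathbb N$. Moreover, the exceptional functions form a closed set.*

*Proof.* Extend functions in $\mathcal U$ monotonically to $\mathbb R$. For $u=u_0$, let
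$$A_h(w)=\frac1h\int_w^{w+h}v\qquad\text{on } J_h=\{w:[w,w+2h]\subset J\}.$$
This function is nonnegative and Lipschitz. For rational $e$, let $\varphi(w)=A_h(w+e)/A_h(w)$, on the open set where $w,w+e\in J_h$ and $A_h(w)>0$.

*Step 1: some $\varphi$ is not locally constant.* Suppose all are, and let $h$ range over small powers of $1/2$.

If $A_h$ had a zero without vanishing identically, some component $I$ of $\{A_h>0\}$ would have an endpoint $p\in J_h$. For rational $e$ with $p-e\in I$, the ratio $\varphi$ would vanish at $p-e$ but not throughout any neighborhood of it. So $A_h$ is zero everywhere or positive everywhere. In the second case, $\log A_h(w+e)-\log A_h(w)$ is independent of $w$ for each rational $e$, so $\log A_h$ is affine.

Since $A_h$ is a positive combination of shifts of $A_{h/2}$, we get $A_h(w)=\alpha_h\gamma^w$ with $\gamma$ independent of $h$.

In case I, letting $h\to0$ shows that the right limit $u_0(w+)$ equals $\alpha\gamma^w$. In case II, take a dyadic $d>0$ with $[w,w+d]\subset J$. The sum $\sum_{0\le i<d/h}A_h(w+ih)$ telescopes and tends to $u_0(w+)-u_0((w+d)+)$. It also equals $\alpha_h'\int_w^{w+d}\gamma^c\,dc$, with $\alpha_h'$ independent of $w$ and $d$. So the increments of $u_0(\cdot+)$ are a fixed multiple of these integrals. In both cases, monotonicity makes $u_0$ equal on $J$ to a continuous function of exceptional form. This is a contradiction.

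*Step 2: choosing the probe.* Fix $h,e$ for which $\varphi$ is not locally constant. As $\varphi$ is locally Lipschitz, $\varphi'\ne0$ on a set of positive measure. Choose $w_0$ in this set such that $u_0$ is continuous at $w_0+s$ for every $s\in\{0,e\}+\{0,h,2h\}$. Put
$$g_u(w)=\pm\Big(v(w+e+h)-v(w+e)-r\big(v(w+h)-v(w)\big)\Big).$$
This is a linear combination of the values $u(w+s)$. For $r=\varphi(w_0)$, we have $g_{u_0}(w_0)=\pm hA_h(w_0)\varphi'(w_0)$. Choose the sign that makes this negative. There is then $\xi>0$ such that $g_u(w)<0$ whenever $|r-\varphi(w_0)|<\xi$ and $|u(w+s)-u_0(w_0+s)|<\xi$ for all $s$.

Take rationals $a<w_0<b$ so close to $w_0$ that:

- $[a,b]$ lies in the domain of $\varphi$;
- $\varphi(w_0)$ lies strictly between $\varphi(a)$ and $\varphi(b)$;
- $u_0(a+s)$ and $u_0(b+s)$ are within $\xi/2$ of $u_0(w_0+s)$ for all $s$.

Take a rational $r$ strictly between $\varphi(a)$ and $\varphi(b)$, with $|r-\varphi(w_0)|<\xi$. For $w\in[a,b]$, monotonicity traps $u(w+s)$ between $u(b+s)$ and $u(a+s)$. Hence $g_u<0$ on all of $[a,b]$, for every $u$ in a neighborhood $\mathcal N$ of $u_0$.

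*Step 3: the crossing.* Let $\bar f_u$ be (3) with the average replaced by the corresponding integral. Since $u$ is monotone with values in $[0,1]$, there is a constant $\Lambda$, depending only on the probe, such that $\bar f_u$ is $\Lambda$-Lipschitz and $|f-\bar f_u|\le\Lambda\eta$. In particular, $\bar f_u(a)$ and $\bar f_u(b)$ are continuous in $u$, being uniform limits of finite sums.

Our choices give $\bar f_{u_0}(a)>0>\bar f_{u_0}(b)$. Shrink $\mathcal N$ so that $\bar f_u(a)>\zeta$ and $\bar f_u(b)<-\zeta$ on it, for some $\zeta>0$.

For $w\in[a,b]$ we have $f(w+\eta)-f(w)=(\eta/h)g_u(w)<0$. So $f$ strictly decreases along the grid points $a+j\eta$ of $[a,b]$. If $(4K+2)\Lambda\eta<\zeta$, then $f$ is positive at the first $4K+1$ of these points and negative at the last $4K+1$. It therefore crosses cleanly at the last one where it is nonnegative.

Finally, if $u$ is exceptional, then $f$ is a constant multiple of some $\gamma^w$ on $[a,b]$ and cannot change sign there. So $\mathcal N$ contains no exceptional function, and the non-exceptional functions form an open set. □

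**Proposition 1.** *Fix a closed set $\mathcal U_0\subset\mathcal U$ containing no exceptional function. In case I, let $J=(c_0,\infty)$ and allow all countdown games. In case II, let $J=(c_0,c_1)$ and allow acyclic games. Here $c_0\ge0$.*

*From a game one can build in polynomial time two states $x_1,x_2$, all of whose goal paths have cost in $J$, such that if player $i$ wins then*
$$V_u(x_i,0)>V_u(x_{3-i},0)\qquad\text{for every }u\in\mathcal U_0.$$
*In case II the construction is acyclic and has no dead end.*

*Proof.* Cover $\mathcal U_0$ by finitely many neighborhoods from Lemma 3. Their probes do not depend on the game. For each probe, take $m=\log_2K+O(1)$, so that $K\eta$ is below a sufficiently small constant.

The function (3) has a circuit of size $O(m)$ over a gate for $v$. In case I this gate is (goal, dead end). In case II it is (goal, $y$), where $y$ moves to the goal at cost $h$. Apply Lemma 2 with $N=\lfloor(b-a)/\eta\rfloor$. Parts (ii) and (iii) keep all goal costs in the open interval $J$.

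Let $(x_1,x_2)$ compute the average of the resulting functions $Z$. Every $Z(0)$ has the correct weak sign, and for $u\in\mathcal U_0$ at least one is nonzero. □

## Solving goal-oriented MDPs under general criteria

All our hard instances have the same shape. A *menu* is a state whose actions produce prescribed rational outcomes of finite support. The initial state has two actions $a_1,a_2$. Action $a_i$ leads at no cost to the menu with probability $1-\delta$, and to $x_i$ with probability $\delta$. We call this the *test MDP*.

The choice made at the menu will force the local utility of an optimal policy into $\mathcal U_0$. By (1), the policy must then start with $a_i$, where $i$ is the winner.

**Choosing how safe to be.** Our main result needs only one instance on which the criterion departs from discounting.

**Theorem 1. (Tractable criteria are quasi-discounted).** *Let $\succeq$ be monotone. If some MDP has an optimal policy that is not quasi-discounted, then planning for $\succeq$ is EXPTIME-hard. Hence, if $\succeq$ has a polynomial-time planner, every optimal policy of every MDP is quasi-discounted.*

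*Proof.* Let $M_0$ be the MDP and $\nu$ the outcome of the policy. Let $c_0$ be the least cost at which outcomes of $M_0$ differ. Below $c_0$, all these outcomes equal one rational measure $\tau$ of finite support.

*The menu.* The utilities $u_{\beta,\gamma}$ form a compact set, and $\nu$ maximizes none of them. So there are $\mu_1,\dots,\mu_k\in\mathcal O(M_0)$ and $\varepsilon>0$ with
$$\max_j\langle u_{\beta,\gamma},\mu_j-\nu\rangle>\varepsilon\qquad\text{for all }\beta,\gamma.$$
Some outcome has positive mass at $c_0$. Mixing a little of it into each $\mu_j$, we may assume $\mu_j(c_0)>0$. Fix a rational $\delta>0$ with $6\delta<\varepsilon$ and $2\delta<\min_j\mu_j(c_0)$.

By truncating and rounding down, choose nonnegative rational measures $\mu_j'$ and $\nu''$ of finite support, equal to $\tau$ below $c_0$, such that
$$\mu_j'\le\mu_j-2\delta[c_0],\qquad\|\mu_j-\mu_j'\|_1\le3\delta,\qquad\nu''\le\nu,\qquad\|\nu-\nu''\|_1\le\delta.$$
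Put $\nu'=\nu''+2\delta[c_0]$. Then $\nu'$ dominates $\nu$ and has greater mass. Also,
$$\max_j\langle u_{\beta,\gamma},\mu_j'-\nu'\rangle>0\qquad\text{for all }\beta,\gamma.\tag{4}$$
Taking $\beta=\gamma=1$ gives $|\nu'|<\max_j|\mu_j'|\le1-2\delta$. So the menu can offer $\nu'/(1-\delta)$ and each $\mu_j'/(1-\delta)$.

Define the closed set
$$\mathcal U_0=\{u\in\mathcal U:\ u(c_0)=1,\ \ \langle u,\nu'\rangle\ge\langle u,\mu_j'\rangle\text{ for all }j\}.$$
A member of $\mathcal U_0$ that is exceptional on $(c_0,\infty)$ in case I would be some $u_{\beta,\gamma}$, which (4) forbids. Nothing so far depends on a game. Given a game, take $x_1,x_2$ from Proposition 1 and form the test MDP $M$. Its outcomes are
$$\omega=\alpha_0\nu'+\sum_j\alpha_j\mu_j'+\delta\rho.\tag{5}$$
Here $\alpha$ is any probability vector. Independently of $\alpha$, the measure $\rho$ is any mixture of outcomes from $x_1$ and $x_2$, and it is supported above $c_0$. Let $\omega$ be the outcome of an optimal policy.

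*The option $\nu'$ is used.* Suppose $\alpha_0=0$. Then $\sum_j\alpha_j\mu_j\in\mathcal O(M_0)$ dominates $\omega$ and has greater mass. Therefore
$$\nu'+\delta\rho\ \succ\ \nu\ \succeq\ \sum_j\alpha_j\mu_j\ \succ\ \omega.$$
This contradicts optimality, because $\nu'+\delta\rho\in\mathcal O(M)$. Hence $\alpha_0>0$.

*A local utility exists.* In $\ell^1(\mathbb Q\cap[c_0,\infty))$, consider
$$\Gamma=\Big\{\sigma:\ \inf_{c\ge c_0}\sigma([c_0,c])>0\Big\}.$$
This is a nonempty open convex cone. By monotonicity it is disjoint from the convex set $\mathcal O(M)-\omega$. The Hahn–Banach theorem gives a bounded $u\ne0$ such that $\langle u,\cdot\rangle$ is nonpositive on $\mathcal O(M)-\omega$ and nonnegative on the closure of $\Gamma$.

That closure contains $[c]$ and $[c]-[c']$ for $c_0\le c<c'$. So $u$ is nonnegative and nonincreasing, and $u(c_0)>0$. Scale it so that $u(c_0)=1$, and extend it by $1$ to the left. Then $u\in\mathcal U$, and $\omega$ maximizes $\langle u,\cdot\rangle$ over $\mathcal O(M)$.

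Since $\alpha_0>0$ and $\alpha$ can be varied freely in (5), we have $u\in\mathcal U_0$. By Proposition 1, the policy starts with the winner's action with probability one. Any planner therefore decides the game. □

These instances are not hard for lack of optimal policies. Their path lengths have exponential tails, uniformly over policies, so their outcome sets are compact in $\ell^1$. Every criterion given by an upper semicontinuous functional has an optimum on them.

**Choosing among safest policies.** Theorem 1 does not constrain the second stage of a criterion that puts safety first. The same method does.

Take an acyclic MDP whose safest policies have more than one outcome. Let $c_0<c_1$ be the least and greatest costs at which these outcomes differ. Let $\mathcal Q$ be the set of $u\in\mathcal U$ with $u(c_0)=1$ and $u(c_1)=0$ that are affine, or of the form $\alpha_0+\alpha\gamma^c$, on $(c_0,c_1)$. S³P corresponds to the member that is affine on $[c_0,c_1]$.

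**Theorem 2. (The second stage is linear or exponential).** *Let $\succeq$ be cost-monotone. Suppose that in some such MDP an optimal policy is safest, but maximizes no $u\in\mathcal Q$ among safest policies. Then planning for $\succeq$ is PSPACE-hard on acyclic MDPs. If that policy has goal probability one, hardness holds without dead ends.*

*Proof.* Let $\nu$ be the outcome of the policy. The outcomes of safest policies form a rational polytope, and $\mathcal Q$ is compact by Lemma 3. So there are rational safest outcomes $\mu_1,\dots,\mu_k$, each with positive mass at $c_0$, such that $\max_j\langle u,\mu_j-\nu\rangle$ has a positive lower bound on $\mathcal Q$. The indicator of $\{c<c_1\}$ belongs to $\mathcal Q$, so $\nu(c_1)>0$.

For a small rational $\delta>0$, put $\mu_j'=\mu_j-2\delta[c_0]+\delta[c_1]$. Obtain $\nu'$ from $\nu$ in three steps:

1. Round its masses on $(c_0,c_1]$ down to rationals, losing at most $\delta$.
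2. Remove a further $2\delta$ at $c_1$.
3. Add mass at $c_0$ until $|\nu'|=|\nu|-\delta$.

For $\delta$ small enough, these are nonnegative rational measures of mass $|\nu|-\delta$, and $\max_j\langle u,\mu_j'-\nu'\rangle>0$ on $\mathcal Q$.

Define $\mathcal U_0$ as before, with the extra condition $u(c_1)=0$. It contains no exceptional function of case II. Given an acyclic game, build the test MDP $M$ from Proposition 1. Its outcomes have the form (5), where $\rho$ is now a probability measure on $(c_0,c_1)$. They all have mass $|\nu|$ and agree outside $[c_0,c_1]$. If $|\nu|=1$, no dead end is needed.

Let $\omega$ be optimal. If $\alpha_0=0$, cost-monotonicity gives the same contradiction as before:
$$\nu'+\delta\rho\succ\nu\succeq\sum_j\alpha_j\mu_j\succ\omega.$$
So $\alpha_0>0$.

Now work in the space of summable signed measures of total mass zero on $\mathbb Q\cap[c_0,c_1]$. By cost-monotonicity, $\mathcal O(M)-\omega$ is disjoint from the nonempty open convex cone $\{\sigma:\inf_{c_0\le c<c_1}\sigma([c_0,c])>0\}$. Separation gives a bounded nonconstant $u$, determined up to an additive constant, that $\omega$ maximizes. It is nonincreasing, because the closure of the cone contains $[c]-[c']$ for $c<c'$.

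Normalize so that $u(c_0)=1$ and $u(c_1)=0$, and extend $u$ by constants. Since $\alpha_0>0$, we have $u\in\mathcal U_0$. The first action again names the winner. □

**Trading goal probability against goal cost.** A ranking of the pairs $(P,C)$ need not be monotone in our sense, since turning a failure into an expensive success raises $C$. Such rankings need a separate theorem. A policy is *Pareto-optimal* if no policy has at least its $P$ and at most its $C$, with one inequality strict.

**Theorem 3. (Only the S³P end of the Pareto front is easy).** *Fix rationals $0<p<p'\le1$, $0<d<d'$ and $\varepsilon>0$. From a countdown game one can build in polynomial time an MDP in which:*

*(i) every safest policy has $(P,C)$ within $\varepsilon$ of $(p',d')$, and some policy has $(P,C)$ within $\varepsilon$ of $(p,d)$;*

*(ii) every Pareto-optimal policy that is not safest starts with $a_i$, where $i$ is the winner.*

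*Proof.* Let the menu offer $p[d]$ and $p'[d']$. Put $\lambda_0=pd/2$. Take $(x_1,x_2)$ from Lemma 2, with $f=u$ computed by (goal, dead end), $a=\lambda_0/2$, $\eta=a/(10K)$ and $N=\infty$.

Write $E=\sum_c c\,\mu(c)$. By parts (ii) and (iii) of that lemma, goal paths from $x_1$ and $x_2$ have positive cost, and this branch contributes at most $\delta\lambda_0$ to $E$. It contributes at most $\delta$ to $P$. A safest policy must choose $p'[d']$. So (i) holds for a small constant $\delta\le1/2$. Every policy has $\lambda_0\le E\le C<\infty$.

Consider a Pareto-optimal policy with values $P,E,C$. The convex set of achievable pairs $(P',E')$ is disjoint from the open cone $\{P'>P,\ E'<CP'\}$. This cone has apex $(P,E)$ and boundary directions $(1,C)$ and $(0,-1)$. By separation, the policy maximizes $\lambda P'-\theta E'$ for some $(\lambda,\theta)\ne0$ with $\theta\ge0$ and $\lambda\ge\theta C$.

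If $\theta=0$, the policy is safest. Otherwise take $\theta=1$. The policy then maximizes the utility $u(c)=\lambda-c$, with $\lambda\ge\lambda_0$. This function crosses cleanly at $a+j\eta$ for $j=\lfloor(\lambda-a)/\eta\rfloor\ge0$. Lemma 2(i) gives (ii). □

**Corollary 1.** *Consider a complete preorder on pairs $(P,C)$ that strictly prefers Pareto improvements. It has a polynomial-time planner if and only if it agrees with S³P on all pairs with $P>0$ and $0<C<\infty$. Otherwise planning is EXPTIME-hard.*

*Proof.* Suppose it agrees with S³P. If the goal is reachable, an S³P solution is a Pareto improvement on every policy with $C=\infty$. So S³P solutions are optimal, and the two linear programs give a planner.

Suppose it disagrees. Then $(p_1,d_1)\succeq(p_2,d_2)$ for some such pairs with $p_1<p_2$. Choose rationals with $p_1<p<p'<p_2$, $0<d<d_1$ and $d'>\max(d,d_2)$. Apply Theorem 3 with a small $\varepsilon$. Some policy is strictly better than $(p_1,d_1)$, and every safest policy is strictly worse than $(p_2,d_2)$. So every optimal policy is Pareto-optimal and not safest, and its first action names the winner. □

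## Conclusion

The strict priority that S³P gives to safety is forced by computation. Every other complete, Pareto-consistent ranking of goal probability and goal cost is EXPTIME-hard to optimize. Looking at the whole cost distribution adds little freedom: a monotone polynomial-time criterion can give up goal probability only in the way that a quasi-discounted utility would.

The theorems concern exact optimization with numbers in binary, and do not exclude efficient approximation. Theorems 1 and 2 give necessary conditions for tractability, and we do not claim that they are sufficient. Criteria that charge for failed paths are not functions of our outcomes, and classifying them remains open.
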